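# A calculation-free proof of the dominance bound for Johnson's algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Twitto [Y. Twitto, Dominance guarantees for above-average solutions, Discrete Optimization 5 (2008) 563–568] proved that Johnson's algorithm for MAXSAT, on $n$ variables and with repeated clauses allowed, has dominance bound exactly $n+1$. His upper bound comes from tracing the algorithm on a specially weighted instance. We give a proof in which no weights have to be found and no conditional expectation is evaluated. It rests on one observation: moving cost around inside a set of assignments that the algorithm rejects in a single step changes none of its decisions. The same idea gives the upper bound $q+1$ for every deterministic MAXSAT heuristic that sees its input only through at most $q$ linear comparisons of costs.

*Keywords:* Domination analysis; Maximum satisfiability; Method of conditional expectations

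## 1. Introduction

Domination analysis judges a heuristic by the number of solutions that its output is guaranteed to match or beat. For several problems, any solution at least as good as the average does well by this measure. Twitto [9] showed that this fails for MAXSAT with repeated clauses. Johnson's algorithm [5] always reaches the average, yet in the worst case its output dominates exactly $n+1$ of the $2^n$ assignments.

We simplify the proof of the upper bound, which is the half of the theorem that carries this conclusion. A run of the algorithm cuts the solution space into $n+1$ parts: the $n$ sets it rejects, and its output. Every part contains a dominated assignment. On the other hand, the run depends only on the total cost of each part. We may therefore put that cost on a single assignment of the part, making all the others optimal.

Earlier work is discussed in Section 1.1, and notation is fixed in Section 1.2. We state the results in Section 2 and prove them in Section 3. Section 4 contains closing remarks.

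### 1.1. Previous work

Large dominance guarantees for above-average solutions were obtained by Gutin and Yeo [4] for the asymmetric TSP. Gutin, Vainshtein and Yeo [3] and Alon, Gutin and Krivelevich [1] obtained such guarantees for MAX CUT and for MAX $r$-SAT with fixed $r$. Dominance bounds for many other heuristics appear in [2], and a model for analyzing black-box heuristics is developed in [7].

The only earlier proof of the bound $n+1$ known to us is that of [9]. It is already short, but its upper bound needs three steps:

1. specifying a staircase of $n+1$ clauses with multiplicities $1,1,2,4,\dots,2^{n-1}$;
2. evaluating the two conditional expectations at each of the $n$ iterations, a calculation left there to the reader;
3. identifying the output, which depends on the tie-breaking rule because every comparison turns out to be a tie.

Our proof replaces all three by the invariance described above. It starts from an arbitrary unsatisfiable instance and never determines what the algorithm does on it.

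We keep two ingredients from [9]: the averaging argument for the lower bound, and the use of clauses falsified by exactly one assignment. Both are written out below. Changing an input without changing what an algorithm observes is the standard adversary method. The sparse nonnegative solutions used for Theorem 2.3 are also a standard tool, applied for example by Koller and Megiddo [6] to construct small sample spaces.

### 1.2. Definitions

An instance of MAXSAT of size $n\ge1$ is a multiset of clauses over the variables $x_1,\dots,x_n$. In MAX E$r$-SAT every clause has exactly $r$ literals. The *cost* $f(a)$ of an assignment $a$ is the number of clauses it falsifies, counted with multiplicity. Maximizing the number of satisfied clauses is the same as minimizing $f$. For a nonempty set $P$ of assignments, write
$$f(P)=\sum_{a\in P}f(a),\qquad \operatorname{avg}(P)=f(P)/|P|.$$

**Definition 1.1.** An assignment $b$ *dominates* $a$ if $f(a)\ge f(b)$. In particular, $b$ dominates itself. The *dominance bound* $F(n)$ of a heuristic is the minimum, over all instances of size $n$, of the number of assignments dominated by its output.

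For an assignment $a$, let $C_a$ be the disjunction of the $n$ literals that are false under $a$. This clause is falsified by $a$ and by no other assignment.

## 2. Main results

Johnson's algorithm fixes $x_1,\dots,x_n$ in turn. Each time it chooses the value with the smaller expected cost, the remaining variables being uniformly random, and it chooses *true* in case of a tie.

Equivalently, let $K_0$ be the set of all assignments. Step $i$ splits $K_{i-1}$ into two halves according to the value of $x_i$. It *keeps* the half $K_i$ of smaller total cost, with the same tie rule, and *rejects* the other half $R_i$. The output is the single element $b$ of $K_n$.

**Theorem 2.1** (Twitto [9]). *For every $n\ge1$, the dominance bound of Johnson's algorithm for MAXSAT is $F(n)=n+1$.*

As in [9], the proof also gives a bound for clauses of fixed length.

**Corollary 2.2** (Twitto [9]). *For $2\le r\le n$, Johnson's algorithm for MAX E$r$-SAT has $F(n)\le(r+1)2^{n-r}$.*

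Because our argument does not trace the algorithm, it extends to other heuristics. A *linear comparison* asks whether $\sum_a\lambda_af(a)$ is negative, zero or positive, where the heuristic chooses the rational coefficients $\lambda_a$. The next result is not used in the proof of Theorem 2.1.

**Theorem 2.3.** *Suppose that a deterministic MAXSAT heuristic is given $n$ and accesses the instance only through at most $q$ adaptively chosen linear comparisons. Then $F(n)\le q+1$.*

Johnson's algorithm makes $n$ linear comparisons. Hence no deterministic heuristic restricted to $n$ such comparisons has a larger dominance bound.

## 3. Proofs

**Proof of Theorem 2.1.** A run of the algorithm partitions the assignments into the $n+1$ *parts* $R_1,\dots,R_n,\{b\}$.

*Lower bound.* Passing to the cheaper half never raises the average cost, so
$$f(b)=\operatorname{avg}(K_n)\le\operatorname{avg}(K_i)\le\operatorname{avg}(R_i),\qquad 1\le i\le n. \tag{3.1}$$
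Thus every part contains an assignment dominated by $b$, and $F(n)\ge n+1$.

*Upper bound.* Run the algorithm on any unsatisfiable instance, so that $f(b)>0$. Form a new instance by choosing one assignment $a$ from each part $P$ and taking $f(P)$ copies of $C_a$. Every part has the same total cost as before. Each of the sets $K_i$ and $R_i$ is a union of parts, so the algorithm repeats its decisions one by one and again returns $b$. The cost of $b$ is still positive, while every assignment other than the $n+1$ chosen ones now has cost $0$. Hence $F(n)\le n+1$. $\square$

**Proof of Corollary 2.2.** Carry out the construction above on $x_1,\dots,x_r$. Every resulting clause has exactly $r$ literals. Adding $n-r$ unused variables changes none of the first $r$ decisions and multiplies the number of dominated assignments by $2^{n-r}$. $\square$

**Proof of Theorem 2.3.** We use Carathéodory's theorem in the following form (see [8, Chapter 7]): if a system of $m$ linear equations with rational data has a nonnegative solution, then it has a nonnegative rational solution with at most $m$ nonzero entries.

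Run the heuristic on an unsatisfiable instance with cost function $f$. Let $L_1,\dots,L_k$, where $k\le q$, be the linear forms it queries, and let $b$ be its output. Consider the $k+1$ equations
$$L_j(h)=L_j(f)\quad(1\le j\le k),\qquad h(b)=f(b)$$
in the $2^n$ unknowns $h(a)$. They have the nonnegative solution $f$, so they have a nonnegative rational solution $h$ with at most $q+1$ nonzero entries.

Choose a positive integer $M$ such that $Mh$ is integral, and take $Mh(a)$ copies of $C_a$ for each $a$. This instance has cost function $Mh$. Every comparison receives the same answer as before, so the output is again $b$. Its cost is positive, and at most $q+1$ assignments have positive cost. $\square$

## 4. Conclusion

The number $n+1$ counts the parts into which Johnson's algorithm cuts the solution space, and both bounds can be read off this partition. The instance of [9] is one outcome of our construction. It arises by starting from the two clauses $x_1$ and $\overline{x}_1$, and choosing in each part the assignment with the most false variables.

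The original proof could not have been simplified by finding an example with smaller costs. Suppose that $n\ge2$ and that the output $b$ dominates exactly $n+1$ assignments. Since $n+1<2^n$, some assignment is better than $b$, so $f(b)\ge1$. Each $R_i$ contains exactly one dominated assignment $a_i$, and its other $2^{n-i}-1$ members cost at most $f(b)-1$ each. By (3.1),
$$f(a_i)\ge f(b)+2^{n-i}-1\ge2^{n-i}.$$
Every extremal instance therefore has costs at least as large as the weights used in [9], although the proof of Theorem 2.1 never needs to compute them.
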